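\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}

\title{Mixability of Integral Losses Is Governed\\ by the Diameter of the Outcome Class}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Korotin, V'yugin and Burnaev proved that integrating an $\eta$-mixable loss against a probability measure gives an $\eta$-mixable loss for function-valued forecasts. We improve this rate to $\eta/\kappa$, where $\kappa$ is a diameter of the class of possible outcomes. The diameter never exceeds the total mass of the measure, can be arbitrarily smaller, and can be finite when the mass is infinite. For a fixed measure it is the largest measure of a set on which two outcomes disagree. The new rate is attained by point-wise aggregation after a correction of the experts' weights. It is optimal for every class of finitely-valued outcomes: under the logarithmic loss the minimax regret against $N$ experts is exactly $\kappa\ln N$. For integrals of jointly convex Bregman losses we find the exact rate and show that a mixture of the experts' forecasts attains it. This gives optimal rates for the sliced continuous ranked probability score, the energy distance, density-based divergences and kernel discrepancies.
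\end{abstract}

\section{Introduction}

Prediction with expert advice \cite{vovk} is a game of $T$ steps. At step $t$, experts $n=1,\dots,N$ announce forecasts $\gamma_t^n$, the learner announces a forecast $\overline{\gamma}_t$, and nature chooses an outcome $\omega_t$. Each forecast is then charged a loss. If $H_T$ and $L_T^n$ are the total losses of the learner and of expert $n$, the learner's regret is
$$R_T=H_T-\min_n L_T^n .$$
When the loss is $\eta$-mixable, Vovk's aggregating algorithm (AA) keeps $R_T\le(\ln N)/\eta$. The regret guarantee is thus decided by the largest learning rate $\eta$ that one can certify.

For \textbf{vector-valued outcomes}, Adamskiy, Bellotti, Dzhamtyrova and Kalnishkan \cite{packs} showed that a sum of $D$ copies of an $\eta$-mixable loss is $\eta/D$-mixable. They also showed that this is tight when every vector can occur. For \textbf{function-valued outcomes}, Korotin, V'yugin and Burnaev \cite{kvb} introduced the losses
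\begin{equation}\label{eq:old}
\int_{\cX}\lambda\big(\gamma(x),\omega(x)\big)u_\omega(x)\,d\mu_\omega(x),
\qquad \int_{\cX}u_\omega\,d\mu_\omega=1 .
\end{equation}
Their main result \cite[Theorem 3.1]{kvb} says that \eqref{eq:old} is $\eta$-mixable whenever $\lambda$ is $\eta$-mixable with a measurable substitution function. Without the normalization, the rate is divided by the \textbf{total mass} of the measure. The same division appears in work on the continuous ranked probability score, from \cite{vt} to the recent extension \cite{ada}. We know of no better rate for general $\lambda$.

In applications the outcomes are seldom arbitrary functions. They are sparse label vectors, distribution functions, densities, or fields that change little between steps. The total mass can then give the wrong order of magnitude. For example, the Brier score on $D$ classes is a sum of $D$ square losses, so the results above certify the rate $2/D$. The true rate is $1$, by a separate theorem of Vovk and Zhdanov \cite{vz}. We show that the only relevant fact is that two one-hot vectors differ in two places, and that the same gain is available for every mixable loss.

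We work with a slightly wider notion of integral loss than \eqref{eq:old}.

\begin{definition}[Integral loss on a class of outcomes]\label{def:loss}
Let $\Gamma,\Omega,\cX$ be measurable spaces and let $\lambda:\Gamma\times\Omega\to[0,\infty]$ be measurable. Let $\cO$ be a set of outcomes, each $\omega\in\cO$ being equipped with a $\sigma$-finite measure $\nu_\omega$ on $\cX\times\Omega$. The integral loss of a measurable forecast $\gamma:\cX\to\Gamma$ is
$$\Lambda(\gamma,\omega)=\int_{\cX\times\Omega}\lambda\big(\gamma(x),y\big)\,d\nu_\omega(x,y).$$
\end{definition}

The loss \eqref{eq:old} is obtained when $\nu_\omega$ is the image of $u_\omega\mu_\omega$ under $x\mapsto(x,\omega(x))$. We speak of a \textbf{fixed measure} when the outcomes are measurable functions and $\nu_\omega$ is the image of one $\sigma$-finite measure $\mu$. Then $\Lambda(\gamma,\omega)=\int\lambda(\gamma(x),\omega(x))\,d\mu(x)$.

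\medskip\noindent\textbf{Our contributions.}
\begin{enumerate}
\item For every $\eta$-mixable $\lambda$ with a measurable substitution function, $\Lambda$ is $\eta/\kappa$-mixable, where $\kappa$ is the diameter of $\cO$ (Theorem \ref{thm:main}). In the setting of \cite{kvb} one always has $\kappa\le1$. The proof rests on a H\"older inequality for families of measures (Theorem \ref{thm:holder}).
\item The factor $\kappa$ is optimal class by class (Theorem \ref{thm:lower}). For bounded losses the learner benefits even without knowing the class (Corollary \ref{cor:adaptive}).
\item For jointly convex Bregman losses the exact rate is determined by pairs of outcomes and is attained by a convex combination of the forecasts (Theorem \ref{thm:bregman}). Table \ref{tab} lists the consequences for probabilistic forecasting.
\end{enumerate}

The proofs use several known ideas. Entropic descriptions of mixability were developed in \cite{erw,reid,mw}, and its minimax relation to stochastic conditions in \cite{fast}. For finitely many outcomes, \cite{erw,mw} express the best rate through the Hessian of the Bayes risk, optimized over all distributions on the outcomes. The duality between entropy inequalities and H\"older-type inequalities is familiar from \cite{cc}. The reduction to two outcomes is due to Ordentlich and Polyanskiy \cite{op}, who proved it for strong data processing constants.

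\medskip\noindent\textbf{Plan of the paper.} Section \ref{sec:prelim} defines mixability and the diameter. Section \ref{sec:main} contains the theorems and their proofs. Section \ref{sec:prob} treats probabilistic forecasts. Appendix \ref{app:power} collects facts about power divergences, and Appendix \ref{app:aa} derives the regret bounds.

\section{Preliminaries}\label{sec:prelim}

We write $\Delta_N$ for the probability simplex, $\KL$ for relative entropy and $\kl(p\|q)$ for the relative entropy between Bernoulli laws. We use the convention $0\cdot\infty=0$. For $w,\pi\in\Delta_N$ and $f_1,\dots,f_N\ge0$, Jensen's inequality gives the Gibbs inequality
\begin{equation}\label{eq:gibbs}
-\ln\sum_n w_nf_n\le-\sum_n\pi_n\ln f_n+\KL(\pi\|w),
\end{equation}
with equality when $\pi_n$ is proportional to $w_nf_n$.

\begin{definition}[Mixability and exp-concavity]
A loss $\lambda:\Gamma\times\Omega\to[0,\infty]$ is $\eta$-mixable if, given $\gamma^1,\dots,\gamma^N\in\Gamma$ and $\alpha\in\Delta_N$, one can find $\overline\gamma\in\Gamma$ with
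$$e^{-\eta\lambda(\overline\gamma,y)}\ge\sum_{n=1}^N\alpha_ne^{-\eta\lambda(\gamma^n,y)}\qquad\text{for all }y\in\Omega .$$
A rule $\overline\gamma=\Sigma_\lambda(\{\gamma^n,\alpha_n\}_{n=1}^N)$ achieving this is a substitution function. The loss is $\eta$-exp-concave if $\Gamma$ is convex and $\sum_n\alpha_n\gamma^n$ is a substitution function.
\end{definition}

The same definition applies to $\Lambda$ on $\cG\times\cO$, where $\cG$ is a class of forecasts. Unless stated otherwise, $\cG$ consists of all measurable functions $\cX\to\Gamma$. The supremum of the rates at which $\Lambda$ is mixable is denoted by $\eta^*$.

\begin{definition}[Diameter]
For $\sigma$-finite measures $\nu,\nu'$ with densities $a,a'$ with respect to a $\sigma$-finite measure $\sigma$, put
$$\kappa(\nu,\nu')=\sup_{0<s<1}s(1-s)\int\frac{(a-a')^2}{sa+(1-s)a'}\,d\sigma,\qquad 0/0=0 .$$
The diameter of a family of measures is the supremum of $\kappa(\nu,\nu')$ over its pairs. We write $\kappa=\kappa(\cO)$ for the diameter of $\{\nu_\omega:\omega\in\cO\}$.
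\end{definition}

The value does not depend on $\sigma$. For two probability measures it is the Le Cam expression for the contraction coefficient of a binary-input channel, see \cite[Appendix B]{pw}. The integrand is at most $(a-a')_+/s+(a'-a)_+/(1-s)$. Hence
\begin{equation}\label{eq:tv}
\kappa(\cO)\le\sup_{\omega,\omega'\in\cO}\int(a-a')_+\,d\sigma\le\sup_{\omega\in\cO}\nu_\omega(\cX\times\Omega),
\end{equation}
where $a,a'$ are the densities of $\nu_\omega,\nu_{\omega'}$.

\begin{example}[Fixed measure]
Suppose that $\mu$ is fixed and that the diagonal of $\Omega\times\Omega$ is measurable. The measures $\nu_\omega,\nu_{\omega'}$ coincide over the set $\{\omega=\omega'\}$. Over its complement they are mutually singular, and each has mass $d=\mu\{\omega\ne\omega'\}$. The integral in the definition equals $d/s+d/(1-s)$, so
\begin{equation}\label{eq:hamming}
\kappa(\cO)=\sup_{\omega,\omega'\in\cO}\mu\{x:\omega(x)\ne\omega'(x)\}.
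\end{equation}
For vectors in $\{0,1\}^D$ with at most $m$ ones, under the counting measure, $\kappa=\min(2m,D)$.
\end{example}

\begin{definition}[Jointly convex Bregman loss]\label{def:bregman}
Let $\Gamma=\Omega$ be a convex Borel subset of a Euclidean space. We call $\lambda$ a jointly convex Bregman loss if it is jointly convex, lower semicontinuous, zero on the diagonal, and satisfies
\begin{equation}\label{eq:bv}
\sum_iP_i\lambda(\gamma,y_i)=\sum_iP_i\lambda(\overline y,y_i)+\lambda(\gamma,\overline y)
\end{equation}
for every $\gamma$ and every finite convex combination $\overline y=\sum_iP_iy_i$.
\end{definition}

\begin{example}[Square loss and power divergences]
The loss $\|\gamma-y\|^2$ is of this type. So is, for $1\le r\le2$, the loss
$$\lambda_r(\gamma,y)=\int_\gamma^y(y-z)z^{r-2}\,dz,\qquad\gamma,y\in[0,\infty).$$
Here $\lambda_1(\gamma,y)=y\ln(y/\gamma)-y+\gamma$ and $\lambda_2(\gamma,y)=(y-\gamma)^2/2$. For measurable functions $a,a'\ge0$ on a $\sigma$-finite measure space, and $a_s=sa+(1-s)a'$, we have
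\begin{equation}\label{eq:taylor}
\sup_{p\ne q}\frac{\int\lambda_r(a_q,a_p)\,d\sigma}{\kl(p\|q)}
=\sup_{0<s<1}s(1-s)\int(a-a')^2a_s^{r-2}\,d\sigma .
\end{equation}
On the left $q\in(0,1)$, and $p$ may range over either $[0,1]$ or $(0,1)$. These facts are checked in Appendix \ref{app:power}.
\end{example}

\section{Mixability of Integral Losses on a Class of Outcomes}\label{sec:main}

\subsection{Arbitrary Mixable Losses}

\begin{theorem}[Mixability at the Rate of the Diameter]\label{thm:main}
In the setting of Definition \ref{def:loss}, let $\lambda$ be $\eta$-mixable with a measurable substitution function $\Sigma_\lambda$. Let $c\in(0,\infty)$ satisfy $c\ge\kappa(\cO)$. Then $\Lambda$ is $\eta/c$-mixable. More precisely, for all forecasts $\gamma^1,\dots,\gamma^N$ and all $\alpha\in\Delta_N$ there is $\beta\in\Delta_N$ such that
$$\overline\gamma(x)=\Sigma_\lambda\big(\{\gamma^n(x),\beta_n\}_{n=1}^N\big)$$
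satisfies
\begin{equation}\label{eq:goal}
\exp\Big[-\frac\eta c\Lambda(\overline\gamma,\omega)\Big]\ge\sum_{n=1}^N\alpha_n\exp\Big[-\frac\eta c\Lambda(\gamma^n,\omega)\Big]\qquad\text{for all }\omega\in\cO .
\end{equation}
\end{theorem}

For $0<\kappa<\infty$, AA therefore has regret at most $(\kappa\ln N)/\eta$. By \eqref{eq:tv}, the choice $c=1$ is always allowed for the losses \eqref{eq:old}, and it gives the rate of \cite{kvb}. For $m$-sparse binary vectors the regret bound falls from $(D\ln N)/\eta$ to $(2m\ln N)/\eta$, even if there are countably many labels. The experts' forecasts need not be sparse, and the loss need not be bounded.

The vector $\beta$ does not depend on $x$. So if $\lambda$ is $\eta$-exp-concave, the aggregated forecast is $\sum_n\beta_n\gamma^n$, which stays in any convex class $\cG$.

The rule of \cite{kvb} is $\beta=\alpha$, and it cannot give the improvement. Indeed, take the logarithmic loss, a one-point space $\cX$ of mass $1$ and a single outcome, so that $\kappa=0$. Let $f_n$ be the probability that expert $n$ gives to this outcome. For $\beta=\alpha$, inequality \eqref{eq:goal} reads $(\sum_n\alpha_nf_n)^{1/c}\ge\sum_n\alpha_nf_n^{1/c}$. For positive weights and distinct $f_n$, this fails for every $c<1$.

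The proof in \cite{kvb} uses the continuous H\"older inequality. We replace it by the following statement.

\begin{theorem}[H\"older Inequality for a Family of Measures]\label{thm:holder}
Let $\mathcal V$ be a family of $\sigma$-finite measures on a measurable space $\mathcal Z$, and let $c\in(0,\infty)$ be at least its diameter. Then for all measurable $f_1,\dots,f_N:\mathcal Z\to[0,1]$ and all $\alpha\in\Delta_N$ there is $\beta\in\Delta_N$ such that
\begin{equation}\label{eq:holder}
\sum_{n}\alpha_n\exp\Big(\frac1c\int\ln f_n\,d\nu\Big)\le\exp\Big(\frac1c\int\ln\Big[\sum_n\beta_nf_n\Big]d\nu\Big)\qquad\text{for all }\nu\in\mathcal V .
\end{equation}
If all measures in $\mathcal V$ have the same finite mass, this conclusion is false for every positive $c$ below the diameter, already for $N=2$.
\end{theorem}

We prepare the proof with three lemmas. The first produces the corrected weights from an inequality on average.

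\begin{lemma}[Correction of Weights]\label{lem:minimax}
Let $c>0$. For each $\omega$ in a set $\cO$, let $F_\omega:\Delta_N\to[0,\infty]$ be convex and lower semicontinuous, and let $l^1(\omega),\dots,l^N(\omega)\in[0,\infty]$. Suppose that for all $k$, all $\omega_1,\dots,\omega_k\in\cO$, all $\beta\in\Delta_N$ and all $P^1,\dots,P^N\in\Delta_k$, the mixture $Q=\sum_n\beta_nP^n$ satisfies
\begin{equation}\label{eq:average}
\sum_iQ_iF_{\omega_i}(\beta)\le\sum_n\beta_n\Big[\sum_iP^n_il^n(\omega_i)+c\,\KL(P^n\|Q)\Big].
\end{equation}
Then for every $\alpha\in\Delta_N$ there is $\beta\in\Delta_N$ with
$$F_\omega(\beta)\le g(\omega):=-c\ln\sum_n\alpha_ne^{-l^n(\omega)/c}\qquad\text{for all }\omega\in\cO .$$
\end{lemma}

\begin{proof}
The sets $\{\beta:F_\omega(\beta)\le g(\omega)\}$ are closed in the compact set $\Delta_N$. So it suffices to treat finitely many outcomes $\omega_1,\dots,\omega_k$, and we may assume that all $g_i=g(\omega_i)$ are finite.

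Let $Q\in\Delta_k$ have positive entries. Define $\pi^i,\beta\in\Delta_N$ and $P^n\in\Delta_k$ by
$$\pi^i_n=\alpha_ne^{(g_i-l^n(\omega_i))/c},\qquad\beta_n=\sum_iQ_i\pi^i_n,\qquad P^n_i=\frac{Q_i\pi^i_n}{\beta_n},$$
with $P^n=Q$ if $\beta_n=0$. Then $Q=\sum_n\beta_nP^n$, and direct substitution gives
\begin{align*}
g_i&=\sum_n\pi^i_nl^n(\omega_i)+c\,\KL(\pi^i\|\alpha),\\
\sum_iQ_i\KL(\pi^i\|\alpha)&=\sum_n\beta_n\KL(P^n\|Q)+\KL(\beta\|\alpha).
\end{align*}
Together with \eqref{eq:average}, this shows that for every positive $Q$ there is $\beta$ with
\begin{equation}\label{eq:dual}
\sum_iQ_iF_{\omega_i}(\beta)\le\sum_iQ_ig_i .
\end{equation}

Let $S$ be the set of $z\in\R^k$ for which some $\beta$ satisfies $F_{\omega_i}(\beta)\le z_i$ for all $i$. It is convex, upward closed and contained in $[0,\infty)^k$. It is nonempty by \eqref{eq:dual}, and closed by compactness and lower semicontinuity.

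Suppose that $g=(g_i)\notin S$. Strict separation gives a nonzero $Q$ with $\inf_{z\in S}\langle Q,z\rangle>\langle Q,g\rangle$. Since $S$ is upward closed, $Q\ge0$, and we normalize $Q$ to lie in $\Delta_k$. Since $S\subset[0,\infty)^k$, the strict inequality survives when $Q$ is mixed with a small amount of the uniform distribution. This contradicts \eqref{eq:dual}. Hence $g\in S$, as required.
\end{proof}

The second lemma is the argument of \cite{op}, written for a general jointly convex function.

\begin{lemma}[Reduction to Two Outcomes]\label{lem:two}
Let $G:\Delta_k\times\Delta_k\to[0,\infty]$ be jointly convex and let $c>0$. If $G(P,Q)\le c\,\KL(P\|Q)$ whenever $Q$ has at most two atoms, then this inequality holds for all $P,Q$.
\end{lemma}

\begin{proof}
We may assume $P\ll Q$. Put $h_i=P_i/Q_i$ on the support of $Q$. The probability vectors $Q'$ on this support with $\sum_ih_iQ'_i=1$ form a polytope that contains $Q$. There are two equality constraints, so each vertex has at most two atoms. Write $Q=\sum_jt_jQ^j$ as a convex combination of vertices, and let $P^j_i=h_iQ^j_i$. Then $P^j\in\Delta_k$ and $P=\sum_jt_jP^j$. Therefore
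$$G(P,Q)\le\sum_jt_jG(P^j,Q^j)\le c\sum_jt_j\sum_iQ^j_ih_i\ln h_i=c\,\KL(P\|Q).\qedhere$$
\end{proof}

The third lemma is used only for converses. It is a standard perturbation argument, cf.\ \cite{fast}.

\begin{lemma}[Perturbation]\label{lem:perturb}
Let $c>0$, let $Q\in\Delta_2$ be positive, and let $l\in[0,\infty)^2$, $l'\in[0,\infty]^2$. Suppose that for all $\varepsilon\in(0,1)$
$$\sum_iQ_il_i\le-c\sum_iQ_i\ln\big[(1-\varepsilon)e^{-l_i/c}+\varepsilon e^{-l'_i/c}\big].$$
Then $\sum_iP_il_i\le\sum_iP_il'_i+c\,\KL(P\|Q)$ for all $P\in\Delta_2$.
\end{lemma}

\begin{proof}
Put $Z_i=e^{(l_i-l'_i)/c}$. The assumption says $\sum_iQ_i\ln[1+\varepsilon(Z_i-1)]\le0$. Dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives $\sum_iQ_iZ_i\le1$. By \eqref{eq:gibbs}, $0\le-\sum_iP_i\ln Z_i+\KL(P\|Q)$, which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:holder}]
Put
$$F_\nu(\beta)=-\int\ln\Big[\sum_n\beta_nf_n\Big]d\nu,\qquad l^n(\nu)=-\int\ln f_n\,d\nu .$$
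These take values in $[0,\infty]$. The function $F_\nu$ is convex, and it is lower semicontinuous by Fatou's lemma. Inequality \eqref{eq:holder} is the conclusion of Lemma \ref{lem:minimax}, so we verify \eqref{eq:average}.

Fix $\nu_1,\dots,\nu_k\in\mathcal V$, with densities $a^1,\dots,a^k$ with respect to $\sigma=\sum_i\nu_i$. For $P\in\Delta_k$ write $a_P=\sum_iP_ia^i$. Define
$$G(P,Q)=\int\lambda_1(a_Q,a_P)\,d\sigma .$$
This function is jointly convex. If $Q$ has at most two atoms and $P\ll Q$, then $G(P,Q)\le c\,\KL(P\|Q)$ by \eqref{eq:taylor} with $r=1$ and the definition of the diameter. By Lemma \ref{lem:two} the bound holds for all $P,Q$.

Now let $Q=\sum_n\beta_nP^n$, so that $a_Q=\sum_n\beta_na_{P^n}$. At a point of $\mathcal Z$ where $a_Q>0$, apply \eqref{eq:gibbs} with $w=\beta$ and $\pi_n=\beta_na_{P^n}/a_Q$, and multiply by $a_Q$:
\begin{align*}
-a_Q\ln\sum_n\beta_nf_n&\le\sum_n\beta_n\Big[-a_{P^n}\ln f_n+a_{P^n}\ln\frac{a_{P^n}}{a_Q}\Big]\\
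&=\sum_n\beta_n\big[-a_{P^n}\ln f_n+\lambda_1(a_Q,a_{P^n})\big].
\end{align*}
The equality uses $\sum_n\beta_n(a_Q-a_{P^n})=0$. Where $a_Q=0$, the first and last expressions both vanish. All terms in the last line are nonnegative, so we may integrate term by term:
$$\sum_iQ_iF_{\nu_i}(\beta)\le\sum_n\beta_n\Big[\sum_iP^n_il^n(\nu_i)+G(P^n,Q)\Big].$$
The bound on $G$ now gives \eqref{eq:average}.

For the converse, suppose that the conclusion holds for $N=2$ and some $c>0$. Take $\nu,\nu'\in\mathcal V$ and $\sigma=\nu+\nu'$, with densities satisfying $a+a'=1$. For $s\in(0,1)$ the function $a_s=sa+(1-s)a'$ is bounded away from $0$ and is at most $1$. Its integral does not depend on $s$, because the masses are equal. Consequently, for $s,t\in(0,1)$,
\begin{equation}\label{eq:cross}
-\int a_t\ln a_s\,d\sigma=-\int a_t\ln a_t\,d\sigma+\int\lambda_1(a_s,a_t)\,d\sigma .
\end{equation}
Fix $p,q\in(0,1)$, and take $f_1=a_q$, $f_2=a_p$ and $\alpha=(1-\varepsilon,\varepsilon)$. Every mixture of $f_1$ and $f_2$ has the form $a_s$. So \eqref{eq:cross} with $t=q$ gives, for every $\beta$,
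$$qF_\nu(\beta)+(1-q)F_{\nu'}(\beta)\ge ql^1(\nu)+(1-q)l^1(\nu').$$
Combined with \eqref{eq:holder}, this is the assumption of Lemma \ref{lem:perturb} for $Q=(q,1-q)$, $l=(l^1(\nu),l^1(\nu'))$ and $l'=(l^2(\nu),l^2(\nu'))$. Its conclusion for $P=(p,1-p)$, together with \eqref{eq:cross}, is $\int\lambda_1(a_q,a_p)\,d\sigma\le c\,\kl(p\|q)$. By \eqref{eq:taylor}, $\kappa(\nu,\nu')\le c$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply Theorem \ref{thm:holder} on $\mathcal Z=\cX\times\Omega$ to the family $\{\nu_\omega\}$ and the functions $f_n(x,y)=\exp[-\eta\lambda(\gamma^n(x),y)]$. Let $\beta$ be the resulting vector. The forecast $\overline\gamma$ is measurable because $\Sigma_\lambda$ is. By the definition of a substitution function,
$$-\eta\lambda(\overline\gamma(x),y)\ge\ln\sum_n\beta_nf_n(x,y)\qquad\text{for all }x,y .$$
Integrate against $\nu_\omega$, divide by $c$ and exponentiate. Then \eqref{eq:holder} gives \eqref{eq:goal}.
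\end{proof}

The proof shows how to find $\beta$: minimize the convex function $\sup_\omega[F_\omega(\beta)-g(\omega)]$ over $\Delta_N$, where the supremum is over outcomes with $g(\omega)<\infty$. This requires knowledge of $\cO$. For bounded losses one can do without it, and without any restriction on the outcomes.

\begin{corollary}[Unknown Class of Outcomes]\label{cor:adaptive}
Let $\lambda$ be as in Theorem \ref{thm:main}, with $0\le\lambda\le B$, and let all $\nu_\omega$ be probability measures. Suppose that before step $t$ the learner has a guess $\widehat\omega_t$, for example the previous outcome. Let $d_t\in[0,1]$ be the total variation distance between $\nu_{\omega_t}$ and $\nu_{\widehat\omega_t}$. For every $\rho_1>0$ there is a strategy such that, for all $T$,
$$R_T\le\min(1,2\rho)\frac{\ln N}\eta+2B(\rho-\rho_1),\qquad\rho=\max(\rho_1,d_1,\dots,d_T).$$
\end{corollary}

In the setting of \eqref{eq:hamming}, $d_t=\mu\{\omega_t\ne\widehat\omega_t\}$. The proof is in Appendix \ref{app:aa}.

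\subsection{Optimality}

The next result holds for each class of outcomes separately, and it concerns all aggregation rules.

\begin{theorem}[The Diameter Cannot Be Improved]\label{thm:lower}
Let $\Omega$ be finite, let $\mu$ be fixed, and let $\cO$ be any class of measurable functions $\cX\to\Omega$ with $\kappa>0$. Let $\lambda$ be as in Theorem \ref{thm:main}, and suppose that each $y\in\Omega$ has a forecast $e_y$ with $\lambda(e_y,y)=0$.
\begin{enumerate}
\item[(a)] Suppose that $\tau=\min_{y\ne y'}\inf_\gamma[\lambda(\gamma,y)+\lambda(\gamma,y')]$ is positive. Then $\Lambda$ is mixable if and only if $\kappa<\infty$, and in that case
$$\frac\eta\kappa\le\eta^*\le\frac{2\ln2}{\tau\kappa}.$$
\item[(b)] Let $\kappa<\infty$ and $\Omega=\{0,1\}$. Suppose that every forecast in $\Gamma$ has a mirror image, whose two losses are the same in reverse order. If $\eta$ is the largest rate for $\lambda$, then $\eta^*=\eta/\kappa$.
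\item[(c)] Let $\kappa<\infty$, and let $\lambda(\gamma,y)=-\ln\gamma_y$ on the simplex of distributions on $\Omega$. For all $N$ and all $T\ge\log_2N$, the minimax regret equals $\kappa\ln N$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem \ref{thm:main} gives the guarantees for the learner in all three parts. For the opposite bounds fix $\omega,\omega'\in\cO$ such that $A=\{\omega\ne\omega'\}$ has measure $d>0$. By \eqref{eq:hamming} it is enough to prove each bound with $d$ in place of $\kappa$.

(a) Let $\Lambda$ be $\eta'$-mixable. Aggregate the forecasts $e_{\omega(\cdot)}$ and $e_{\omega'(\cdot)}$ with equal weights. The result has loss at most $(\ln2)/\eta'$ on each of $\omega,\omega'$. The sum of these two losses is at least $\tau d$. Hence $\tau d\le(2\ln2)/\eta'$.

(b) We adapt the averaging argument of \cite{packs}. Let $\Lambda$ be $\eta'$-mixable. We show that $\lambda$ is $\eta'd$-mixable, which gives $\eta'd\le\eta$. Take $g^1,\dots,g^N\in\Gamma$ and $\alpha\in\Delta_N$, and put
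$$z_y=-\frac1{\eta'd}\ln\sum_n\alpha_ne^{-\eta'd\,\lambda(g^n,y)},\qquad y=0,1 .$$
We need a forecast whose losses are at most $z_0$ and $z_1$. If one of these numbers is infinite, $e_0$ or $e_1$ will do. So assume that both are finite.

Let $\gamma^n$ equal $g^n$ on $A\cap\{\omega=0\}$, the mirror image of $g^n$ on $A\cap\{\omega=1\}$, and $e_{\omega(\cdot)}$ outside $A$. Then $\Lambda(\gamma^n,\omega)=d\,\lambda(g^n,0)$ and $\Lambda(\gamma^n,\omega')=d\,\lambda(g^n,1)$. The aggregated forecast therefore satisfies, coordinate-wise,
$$\frac1d\int_A\Big(\lambda\big(\overline\gamma(x),\omega(x)\big),\ \lambda\big(\overline\gamma(x),\omega'(x)\big)\Big)d\mu(x)\le(z_0,z_1).$$
Let $S\subset\R^2$ be the set of points that dominate $(\lambda(g,0),\lambda(g,1))$ for some $g\in\Gamma$. It is convex, by the mixability of $\lambda$ and Jensen's inequality. By the mirror symmetry the integrand lies in $S$ almost everywhere. The mean of an integrable random vector with values in a convex subset of $\R^2$ belongs to that subset. Hence $(z_0,z_1)\in S$.

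(c) For any forecast $\gamma$, Jensen's inequality gives
$$e^{-\Lambda(\gamma,\omega)/d}+e^{-\Lambda(\gamma,\omega')/d}\le\frac1d\int_A\big[\gamma_{\omega(x)}(x)+\gamma_{\omega'(x)}(x)\big]d\mu(x)\le1 .$$
Choose $N$ distinct sequences in $\{\omega,\omega'\}^T$, and let expert $n$ forecast the $n$-th of them with certainty. For any strategy of the learner, induction on $T$ shows that the sum of $e^{-H_T/d}$ over all $2^T$ sequences is at most $1$. So on one of the $N$ chosen sequences $H_T\ge d\ln N$, while one expert has loss $0$.
\end{proof}

\subsection{Jointly Convex Bregman Losses}

Real-valued outcomes may differ everywhere, but only slightly. For Bregman losses the same method takes the size of the difference into account and gives the exact rate.

\begin{theorem}[Exact Rate, Attained by a Mixture]\label{thm:bregman}
Let $\lambda$ be a jointly convex Bregman loss, let $\mu$ be fixed, and let $\cG$ be a convex class of forecasts. Writing $\omega_s=s\omega+(1-s)\omega'$, put
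$$\kappa_\lambda=\sup_{\omega,\omega'\in\cO}\ \sup_{\substack{p\in[0,1],\ q\in(0,1)\\p\ne q}}\frac{\Lambda(\omega_q,\omega_p)}{\kl(p\|q)} .$$
Let $c\in(0,\infty)$.
\begin{enumerate}
\item[(a)] If $c\ge\kappa_\lambda$, then $\Lambda$ is $1/c$-mixable on $\cG\times\cO$, and the aggregated forecast can be taken to be $\sum_n\beta_n\gamma^n$ for some $\beta\in\Delta_N$.
\item[(b)] If $\cO\subset\cG$ and $\Lambda$ is $1/c$-mixable on $\cG\times\cO$, then $c\ge\kappa_\lambda$.
\end{enumerate}
In particular, $\eta^*=1/\kappa_\lambda$ whenever $\cO\subset\cG$.
\end{theorem}

\begin{proof}
The loss $\Lambda$ inherits joint convexity and the identity \eqref{eq:bv} from $\lambda$.

(a) Put $\gamma_\beta=\sum_n\beta_n\gamma^n$, $F_\omega(\beta)=\Lambda(\gamma_\beta,\omega)$ and $l^n(\omega)=\Lambda(\gamma^n,\omega)$. The function $F_\omega$ is convex, and lower semicontinuous by Fatou's lemma. Fix outcomes $\omega^1,\dots,\omega^k$ and write $\omega_P=\sum_iP_i\omega^i$. Lemma \ref{lem:two}, applied to $G(P,Q)=\Lambda(\omega_Q,\omega_P)$, gives $G(P,Q)\le c\,\KL(P\|Q)$ for all $P,Q$. For $Q=\sum_n\beta_nP^n$ we have
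\begin{align*}
\sum_iQ_i\Lambda(\gamma_\beta,\omega^i)
&=\sum_iQ_i\Lambda(\omega_Q,\omega^i)+\Lambda(\gamma_\beta,\omega_Q)\\
&\le\sum_n\beta_n\Big[\sum_iP^n_i\Lambda(\omega_Q,\omega^i)+\Lambda(\gamma^n,\omega_{P^n})\Big]\\
&=\sum_n\beta_n\Big[\sum_iP^n_i\Lambda(\omega_{P^n},\omega^i)+G(P^n,Q)+\Lambda(\gamma^n,\omega_{P^n})\Big]\\
&=\sum_n\beta_n\Big[\sum_iP^n_i\Lambda(\gamma^n,\omega^i)+G(P^n,Q)\Big].
\end{align*}
The inequality is joint convexity, and each equality is \eqref{eq:bv}. This proves \eqref{eq:average}, and Lemma \ref{lem:minimax} applies.

(b) Fix $\omega,\omega'\in\cO$, $q\in(0,1)$ and $p\in[0,1]$. Aggregating the forecasts $\omega$ and $\omega'$ with equal weights gives a forecast with finite loss on both outcomes. By \eqref{eq:bv}, the forecast $\omega_q$ minimizes $q\Lambda(\cdot,\omega)+(1-q)\Lambda(\cdot,\omega')$. So $l=(\Lambda(\omega_q,\omega),\Lambda(\omega_q,\omega'))$ is finite.

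Let $l'$ be the corresponding pair for $\omega_p$. Aggregate $\omega_q$ and $\omega_p$ with weights $1-\varepsilon$ and $\varepsilon$, and use the minimality of $\omega_q$ again. This gives the assumption of Lemma \ref{lem:perturb} with $Q=(q,1-q)$. For $P=(p,1-p)$, identity \eqref{eq:bv} reads $\sum_iP_il_i=\sum_iP_il'_i+\Lambda(\omega_q,\omega_p)$, and all its terms are finite. The lemma yields $\Lambda(\omega_q,\omega_p)\le c\,\kl(p\|q)$.
\end{proof}

For the square loss, $\Lambda(\omega_q,\omega_p)=(p-q)^2\Lambda(\omega,\omega')$. By \eqref{eq:taylor} with $r=2$, the supremum of $(p-q)^2/\kl(p\|q)$ is $1/2$. Thus
\begin{equation}\label{eq:square}
\frac1{\kappa_\lambda}=\frac2{\sup_{\omega,\omega'\in\cO}\Lambda(\omega,\omega')} .
\end{equation}
For finite classes this value can also be derived from the Hessian criterion of \cite{erw,mw}. Theorem \ref{thm:bregman} adds that it is attained inside the convex hull of the experts' forecasts.

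\section{Forecasting of Probability Distributions}\label{sec:prob}

Several losses between distributions are represented in \cite{kvb} as integral losses. There, a mixture of the forecasts is certified only at the exp-concavity rate. The higher mixability rate generally needs a projection onto the set of valid distributions. Theorem \ref{thm:bregman} gives the optimal rate with no projection.

\subsection{Table of Learning Rates}

In each row of Table \ref{tab}, the outcomes range over the stated class and the forecasts over its convex hull. Every rate in the last column is attained by a mixture of the experts' distributions.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|l|c|c|}
\hline
\textbf{Loss}&\textbf{Distributions}&\textbf{Rate from \cite{kvb}}&\textbf{Exact rate}\\\hline
CRPS&on a box of volume $V$&$2/V$&$2/V$\\\hline
Sliced CRPS&on a ball of radius $R$ in $\R^D$&$1/R$&$1/(c_DR)$\\\hline
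Energy distance&on a ball of radius $R$ in $\R^D$&$c_D/(2R)$&$1/(2R)$\\\hline
Kullback--Leibler&any class of densities&$1$&$1/\kappa$\\\hline
Beta-2 divergence&densities bounded by $M$&$2/(\mu(\cX)M^2)$&$1/M$\\\hline
Power divergence $\lambda_r$&densities bounded by $M$&--&$(2/M)^{r-1}$\\\hline
CFD, squared MMD&on $\R^D$&$1/(4\psi(0))$&$1/(\psi(0)-\inf\psi)$\\\hline
\end{tabular}
\caption{Mixability rates. Here $c_D\le D^{-1/2}$. In rows 2 and 3 we give the rate implied by \cite[Theorem 3.1]{kvb}, which is twice the rate in the table of that paper. Exactness in rows 5 and 6 assumes that $\cX$ contains two disjoint sets of measure $1/M$.}
\label{tab}
\end{table}

\subsection{Continuous Ranked Probability Scores and Energy Distance}

Suppose that a distribution $\omega$ is represented by the function $\int\phi_z\,d\omega(z)$, for a bounded jointly measurable family $\phi_z$, and that the loss is the squared $L^2(\mu)$ distance between representations. Convex combinations of representations then correspond to mixtures. By Jensen's inequality,
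$$\Lambda(\omega,\omega')\le\iint\Lambda(\delta_z,\delta_{z'})\,d\omega(z)\,d\omega'(z').$$
So the supremum in \eqref{eq:square} may be taken over Dirac measures.

The \textbf{continuous ranked probability score} (CRPS) is the squared $L^2$ distance between distribution functions on a box. The supremum is the volume $V$, attained at the lowest and highest corners.

The \textbf{sliced CRPS} averages the one-dimensional CRPS of the projections on a uniformly random unit vector $\theta\in\R^D$. Its value on $\delta_z,\delta_{z'}$ is $\mathbb E|\langle z-z',\theta\rangle|=c_D\|z-z'\|$, where $c_D=\mathbb E|\theta_1|\le D^{-1/2}$. Hence $\eta^*=1/(c_DR)\ge\sqrt D/R$.

The \textbf{energy distance} equals $2/c_D$ times the sliced CRPS \cite[Theorem 4.1]{kvb}. Its exact rate is therefore $1/(2R)$ in every dimension.

\subsection{Density-Based Losses}

For probability densities, the integral of $\lambda_1$ is the \textbf{Kullback--Leibler divergence} $\KL(\omega\|\gamma)$. By \eqref{eq:taylor}, $\kappa_\lambda$ is the diameter $\kappa$ of the family of outcome distributions. For example, if all outcomes are $\varepsilon$-contaminations of one distribution, then \eqref{eq:tv} gives $\kappa\le\varepsilon$, and the regret is at most $\varepsilon\ln N$.

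Now consider the \textbf{power divergence} $\lambda_r$ on densities bounded by $M$. Where $\omega>\omega'$ we have
$$(\omega-\omega')^2\omega_s^{r-2}\le\omega^2(s\omega)^{r-2}\le s^{r-2}M^{r-1}\omega ,$$
and a symmetric bound holds where $\omega<\omega'$. By the concavity of $t\mapsto t^{r-1}$,
\begin{align*}
s(1-s)\int(\omega-\omega')^2\omega_s^{r-2}\,d\mu
&\le M^{r-1}\big[(1-s)s^{r-1}+s(1-s)^{r-1}\big]\\
&\le\big[2s(1-s)M\big]^{r-1}\le(M/2)^{r-1}.
\end{align*}
Equality holds at $s=1/2$ for the uniform densities on two disjoint sets of measure $1/M$. By \eqref{eq:taylor}, $\eta^*=(2/M)^{r-1}$.

The \textbf{Beta-2 divergence} is the integral of $2\lambda_2$, so its rate is $1/M$. These rates remain valid when $\mu(\cX)=\infty$, for instance for Lebesgue densities on $\R^D$.

\subsection{Characteristic Function and Maximum Mean Discrepancies}

The \textbf{characteristic function discrepancy} (CFD) is the squared $L^2(\mu)$ distance between characteristic functions, for a finite measure $\mu$ on $\R^D$. The squared \textbf{maximum mean discrepancy} (MMD) of a bounded continuous translation-invariant kernel has the same form, see \cite[Section 4.6]{kvb}. Put $\psi(z)=\int\cos\langle z,t\rangle\,d\mu(t)$. Then $\Lambda(\delta_z,\delta_{z'})=2[\psi(0)-\psi(z-z')]$, and \eqref{eq:square} gives $\eta^*=1/(\psi(0)-\inf\psi)$. For the Gaussian kernel this is four times the rate in \cite{kvb}.

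\subsection{Sliced Wasserstein-2 Distance}

The squared sliced Wasserstein-2 distance is the squared $L^2$ distance between the quantile functions of the projections on $\theta$, averaged over $\theta$. Whether it is $1/(2R^2)$-mixable on the ball of radius $R$ is left open in \cite[Section 4.7.2]{kvb}, even for forecasts that are scaled and translated copies of one distribution. Theorem \ref{thm:bregman}(a) settles the case of such copies.

Let the forecasts be the laws of $s\xi+u$ that are supported in the ball, where $\xi$ is a fixed random vector, $s\ge0$ and $u\in\R^D$. The admissible pairs $(s,u)$ form a convex set, and the quantile functions are linear in $(s,u)$. So $\cG$ is convex. Let the outcomes be arbitrary distributions on the ball. For any coupling $(z,z')$ of two outcomes,
$$\Lambda(\omega,\omega')\le\mathbb E\langle z-z',\theta\rangle^2\le4R^2/D .$$
By \eqref{eq:square} the loss is $D/(2R^2)$-mixable. The aggregated forecast is the copy with parameters $\sum_n\beta_n(s^n,u^n)$.

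\section{Conclusion}

The price of integrating a mixable loss is at most the diameter of the class of outcomes. For a fixed measure and finitely many labels, no smaller factor works for all mixable losses, whatever the class. For jointly convex Bregman losses, pairs of outcomes determine the exact rate and a mixture attains it.

Two limitations remain. The corrected weights solve a convex problem in $N$ variables whose objective is a maximum over outcomes; we give no closed form, and this maximum may be expensive for a complicated class. Also, for a particular loss not covered by Theorem \ref{thm:lower}(b),(c) or Theorem \ref{thm:bregman}, the rate $\eta/\kappa$ is a guarantee and need not be the best possible.

\appendix

\section{Power Divergences}\label{app:power}

The joint convexity of $\lambda_r$ is known, see \cite{bb}; we include the short argument. For $(\gamma,y)\ne(0,0)$,
$$\lambda_r(\gamma,y)=\int_0^1(1-t)\frac{(y-\gamma)^2}{[(1-t)\gamma+ty]^{2-r}}\,dt .$$
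The denominator is concave in $(\gamma,y)$. The function $(v,w)\mapsto v^2/w$ is jointly convex and nonincreasing in $w$. So the integrand, extended by $0$ at the origin, is jointly convex and lower semicontinuous. The integral has the same two properties, the second by Fatou's lemma.

Let $\varphi(z)=z^r/(r(r-1))$ for $r>1$ and $\varphi(z)=z\ln z$ for $r=1$. Whenever $\varphi'(\gamma)$ is finite, $\lambda_r(\gamma,y)=\varphi(y)-\varphi(\gamma)-\varphi'(\gamma)(y-\gamma)$. This gives \eqref{eq:bv} except when $r=1$ and $\gamma\overline y=0$. If $\overline y=0$ the identity is trivial. If $r=1$ and $\gamma=0<\overline y$, both sides are infinite.

To prove \eqref{eq:taylor}, put $J(s)=\int(a-a')^2a_s^{r-2}\,d\sigma$. The substitution $z=a_s$ and Tonelli's theorem give the first of the identities
$$\int\lambda_r(a_q,a_p)\,d\sigma=\int_q^p(p-s)J(s)\,ds,\qquad\kl(p\|q)=\int_q^p\frac{p-s}{s(1-s)}\,ds ,$$
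and the second is elementary. The ratio in \eqref{eq:taylor} is thus a weighted average of $s(1-s)J(s)$ over the interval between $q$ and $p$. This proves ``$\le$''. By Fatou's lemma $J$ is lower semicontinuous on $(0,1)$. So the lower limit of the ratio as $p\to q$ is at least $q(1-q)J(q)$, which proves ``$\ge$''.

\section{Aggregating Algorithm}\label{app:aa}

We recall the analysis of AA \cite{vovk} with nonincreasing learning rates, as in \cite{packs}. Suppose that the outcome at step $t$ lies in a class, known before that step, on which the loss is $\eta_t$-mixable, where $\eta_1\ge\eta_2\ge\cdots$. The learner aggregates with weights $\alpha_n\propto\exp(-\eta_tL^n_{t-1})$. Put
$$\Phi_\eta(L)=-\frac1\eta\ln\Big[\frac1N\sum_ne^{-\eta L^n}\Big].$$
By the power mean inequality, $\Phi_\eta$ is nonincreasing in $\eta$. As long as some expert has finite total loss, mixability bounds the learner's loss at step $t$ by
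$$\Phi_{\eta_t}(L_t)-\Phi_{\eta_t}(L_{t-1})\le\Phi_{\eta_t}(L_t)-\Phi_{\eta_{t-1}}(L_{t-1}),$$
where $\eta_0=\eta_1$. Summing over $t$ gives
\begin{equation}\label{eq:aa}
H_T\le\Phi_{\eta_T}(L_T)\le\min_nL^n_T+\frac{\ln N}{\eta_T}.
\end{equation}

\begin{proof}[Proof of Corollary \ref{cor:adaptive}]
We clip the outcomes, as Cutkosky \cite{cut} clips gradients. Let $\rho_t=\max(\rho_1,d_1,\dots,d_{t-1})$. Let $\cO_t$ be the class of probability measures on $\cX\times\Omega$ within total variation distance $\rho_t$ of $\nu_{\widehat\omega_t}$. By \eqref{eq:tv} its diameter is at most $\min(1,2\rho_t)$. By Theorem \ref{thm:main} the loss is $\eta_t$-mixable on $\cO_t$ with $\eta_t=\eta/\min(1,2\rho_t)$, and these rates do not increase.

Run AA on the clipped outcomes
$$\widetilde\nu_t=(1-\theta_t)\nu_{\widehat\omega_t}+\theta_t\nu_{\omega_t},\qquad\theta_t=\rho_t/\rho_{t+1}.$$
Then $\widetilde\nu_t\in\cO_t$. By \eqref{eq:aa}, the regret on the clipped outcomes is at most $\min(1,2\rho)(\ln N)/\eta$.

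The distance from $\widetilde\nu_t$ to $\nu_{\omega_t}$ is $(1-\theta_t)d_t=\rho_{t+1}-\rho_t$. So clipping changes the loss of any forecast at step $t$ by at most $B(\rho_{t+1}-\rho_t)$. In total it changes the regret by at most $2B(\rho-\rho_1)$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{packs} D.~Adamskiy, T.~Bellotti, R.~Dzhamtyrova, Y.~Kalnishkan. Aggregating algorithm for prediction of packs. \emph{Machine Learning}, 2019. arXiv:1710.08114.
\bibitem{bb} H.~H.~Bauschke, J.~M.~Borwein. Joint and separate convexity of the Bregman distance. In \emph{Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications}, 2001.
\bibitem{cc} E.~A.~Carlen, D.~Cordero-Erausquin. Subadditivity of the entropy and its relation to Brascamp--Lieb type inequalities. \emph{Geometric and Functional Analysis}, 2009.
\bibitem{cut} A.~Cutkosky. Artificial constraints and hints for unbounded online learning. \emph{COLT}, 2019.
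\bibitem{ada} S.~Dhanuka et al. AdaWeather: adaptively mixing probabilistic weather forecasts with logarithmic regret. arXiv:2606.02663, 2026.
\bibitem{fast} T.~van Erven, P.~D.~Gr\"unwald, N.~A.~Mehta, M.~D.~Reid, R.~C.~Williamson. Fast rates in statistical and online learning. \emph{JMLR}, 2015. arXiv:1507.02592.
\bibitem{erw} T.~van Erven, M.~D.~Reid, R.~C.~Williamson. Mixability is Bayes risk curvature relative to log loss. \emph{JMLR} 13:1639--1663, 2012.
\bibitem{kvb} A.~Korotin, V.~V'yugin, E.~Burnaev. Mixability of integral losses: a key to efficient online aggregation of functional and probabilistic forecasts. \emph{Pattern Recognition}, 2021. arXiv:1912.07048.
\bibitem{mw} Z.~Mhammedi, R.~C.~Williamson. Constant regret, generalized mixability, and mirror descent. \emph{NeurIPS}, 2018. arXiv:1802.06965.
\bibitem{op} O.~Ordentlich, Y.~Polyanskiy. Strong data processing constant is achieved by binary inputs. arXiv:2010.01987.
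\bibitem{pw} Y.~Polyanskiy, Y.~Wu. Strong data-processing inequalities for channels and Bayesian networks. In \emph{Convexity and Concentration}, 211--249, Springer, 2017.
\bibitem{reid} M.~D.~Reid, R.~M.~Frongillo, R.~C.~Williamson, N.~Mehta. Generalized mixability via entropic duality. \emph{COLT}, 2015. arXiv:1406.6130.
\bibitem{vovk} V.~Vovk. A game of prediction with expert advice. \emph{Journal of Computer and System Sciences}, 1998.
\bibitem{vz} V.~Vovk, F.~Zhdanov. Prediction with expert advice for the Brier game. \emph{JMLR}, 2009. arXiv:0710.0485.
\bibitem{vt} V.~V'yugin, V.~Trunov. Online learning with continuous ranked probability score. \emph{COPA}, 2019.
\end{thebibliography}

\end{document}
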